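# Finite Exactness of the Matrix-Dilation Approach at a Nondegenerate Peak Gain: A Criterion and a Remedy

Claude

*Autonomous unpublished manuscript*

The matrix-dilation approach bounds the worst-case $L^2$-induced norm of a parameter-dependent system by dividing the parameter set. This paper asks whether some finite division gives the exact value. We first show that the dilated inequality is a lossless test for parameters that are noncommuting matrices. We then assume observability and nondegeneracy of the peak gain at each worst-case parameter, and attach to that parameter a number computed by a small semidefinite program. If all these numbers are positive, every sufficiently fine division is exact with a piecewise quadratic Lyapunov matrix. If one is negative, no division is exact, whatever the degree of the Lyapunov matrix. The latter occurs on an open set of systems and depends on the state-space realization. Under the same assumptions, adding skew-symmetric variables makes every sufficiently fine division exact.

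**Keywords:** parameter-dependent Lyapunov functions, robust semidefinite programming, finite exactness, matrix dilation, noncommuting parameters, linear matrix inequalities.

## 1. Introduction

The worst-case $L^2$-induced norm of an uncertain linear system is the optimal value of a robust semidefinite programming (SDP) problem whose unknown is a parameter-dependent Lyapunov matrix. Oishi [13] approximated such problems by dividing the parameter set, taking a polynomial unknown on each subregion, and imposing the dilated linear matrix inequalities (LMIs) of [12, 14] at the vertices. Under strict feasibility and boundedness assumptions, he bounded the error by a constant times the largest radius of the subregions.

In the numerical example of [13], the error is already zero for the coarsest division. That paper also gives a test that can recognize such an event after it has occurred. Neither the error bound nor the test tells us whether it will occur. We therefore do not know whether the example is typical, or whether subdivision may continue forever on a well-behaved system.

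In this paper, we study this question for time-invariant parameters. Our tool is an exact interpretation of the dilated LMI as positivity at matrix-valued parameters (Theorem 1). The remaining results assume observability and a nondegenerate peak at each worst-case parameter (Assumption 2).

- The sign of a computable number decides finite exactness, except when that number is zero (Theorem 3).
- The number is positive if the worst case lies at a vertex, on an edge, or at zero frequency. In every other case, a polynomial change of state coordinates makes it negative (Theorem 4). It can be negative for a second-order single-input single-output system affine in two parameters (Example 11).
- With one additional skew-symmetric variable per subregion and pair of parameters, a piecewise quadratic Lyapunov matrix is exact on every sufficiently fine division (Theorem 9). Degree two cannot be lowered (Example 12).

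For these problems, polynomial Lyapunov matrices and sum-of-squares relaxations are known to be asymptotically exact [3, 19], and exactness can be tested *a posteriori* [18]. Division has also been combined with sum-of-squares and Bernstein certificates [9, 21] and with branch and bound [1, 17]. To our knowledge, these works do not determine whether a finite division gives the exact norm. The closest results are the finite convergence theorems of Nie [11] and Huang–Nie [8] for polynomial optimization under second-order conditions. They involve no functional variable, and the required relaxation order depends on the instance. Here the degree and the size of each LMI are fixed in advance, and only the required resolution depends on the instance.

Theorem 1 uses the separation argument familiar from the convex Positivstellensatz of Helton–Klep–McCullough [6, 7]. Its role here is to identify the positivity that this particular LMI expresses. The idea that a conservative test becomes lossless for operator uncertainty is classical; see [10].

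Section 2 recalls the problem and its approximation, and Section 3 introduces matrix-valued parameters. The criterion appears in Section 4 and the remedy in Section 5. Section 6 contains examples, and Section 7 concludes.

We write $\mathrm i=\sqrt{-1}$. The symbols $X^{\mathrm T}$, $X^*$, $\overline X$, $X^+$, and $\overline\sigma(X)$ denote the transpose, conjugate transpose, conjugate, pseudoinverse, and largest singular value of $X$. We put $\operatorname{He}X=(X+X^*)/2$, and $\operatorname{vec}X$ stacks the columns of $X$. The $j$th unit vector is $e_j$. Polytopes are compact and convex. A polytope $\Omega$ has vertex set $\operatorname{ver}\Omega$ and radius $\operatorname{rad}\Omega=\min_{\theta\in\Omega}\max_{\theta'\in\Omega}\|\theta'-\theta\|_\infty$.

## 2. Problem

Let $\Theta\subset\mathbb R^p$ be a $p$-dimensional polytope. Let $A(\theta)$, $B(\theta)$, $C(\theta)$ be real polynomial matrices, with $A(\theta)$ Hurwitz on $\Theta$. Put
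$$
\Psi(\omega,\theta)=C(\theta)(\mathrm i\omega I-A(\theta))^{-1}B(\theta),\qquad
\gamma=\max_{\theta\in\Theta,\ \omega\in\mathbb R}\overline\sigma(\Psi(\omega,\theta)).
$$
We suppose $\gamma>0$ and call a maximizing $\theta$ a *worst-case parameter*. As in [13, Example 1], $\gamma$ is the optimal value of
$$
P:\quad\text{minimize } x\quad\text{subject to}\quad \mathcal F(x,R(\theta);\theta)\succeq O\quad(\forall\theta\in\Theta).
$$
Here $R(\theta)$ is a piecewise continuous real symmetric matrix, and
$$
\mathcal F(x,R;\theta)=\begin{bmatrix}-A(\theta)R-RA(\theta)^{\mathrm T}&-RC(\theta)^{\mathrm T}&-B(\theta)\\-C(\theta)R&xI&O\\-B(\theta)^{\mathrm T}&O&xI\end{bmatrix}.
$$
Let $m$ be the size of this matrix. We write $\mathcal F(x,R;\theta)=\mathcal F(0,O;\theta)+xD+\mathcal L(R;\theta)$, where $D=\operatorname{diag}\{O,I,I\}$ and $\mathcal L$ is linear in $R$.

Let $J(\omega,\theta)$ be the matrix that maps $(y,u)$ to $w=(\xi,y,u)$ with $\xi=(-\mathrm i\omega I-A^{\mathrm T})^{-1}C^{\mathrm T}y$. At $\omega=\infty$ we take $\xi=0$. For finite $\omega$, the relation $A^{\mathrm T}\xi+C^{\mathrm T}y=-\mathrm i\omega\xi$ gives
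$$
w^*\mathcal L(R;\theta)w=0,\qquad w^{\mathrm T}\mathcal L(R;\theta)w=2\mathrm i\omega\,\xi^{\mathrm T}R\xi,\qquad
J^*\mathcal F(x,R;\theta)J=\begin{bmatrix}xI&-\Psi\\-\Psi^*&xI\end{bmatrix}.\tag{1}
$$

We use the Kalman–Yakubovich–Popov (KYP) lemma [16] in the following form. Fix $\theta\in\Theta$ and a real symmetric $X$. There is a real symmetric $R$ with $X+\mathcal L(R;\theta)\succ O$ if and only if $J^*XJ\succ O$ for all $\omega\in\mathbb R\cup\{\infty\}$. If $(A(\theta),C(\theta))$ is observable, the same holds with $\succeq$ in both places.

We next recall the approximation of [13]. An *arborescence* is a directed graph on a finite set $V\subset\mathbb Z_+^p$ containing $0$. Its arcs have the form $(\alpha,\alpha+e_j)$, and each vertex is reached from $0$ by exactly one path. For $F(\theta)=\sum_{\alpha\in V}F_\alpha\theta^\alpha$, put
$$
G=\begin{bmatrix}2F_0&F_*\\F_*^{\mathrm T}&O\end{bmatrix},
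$$
where $F_*$ is the block row of the $F_\alpha$ with $\alpha\ne0$. Let $M(\theta)$ be the block column of the matrices $\theta^\alpha I_m$. The matrix $H(\theta)$ has one block column for each arc $(\alpha,\alpha+e_j)$. That column has $-\theta_jI_m$ in block row $\alpha$, $I_m$ in block row $\alpha+e_j$, and zeros elsewhere. Thus $M^{\mathrm T}GM=F+F^{\mathrm T}$ and $M^{\mathrm T}H=O$. The *dilated LMI* for $F$ on a polytope $\Omega$ is
$$
G+H(\theta)W^{\mathrm T}+WH(\theta)^{\mathrm T}\succeq O\qquad(\forall\theta\in\operatorname{ver}\Omega),\tag{2}
$$
with a real unknown $W$.

A *division* $\Delta$ is a finite family of $p$-dimensional polytopes, called subregions, with disjoint interiors and union $\Theta$. Its largest radius is $\overline{\operatorname{rad}}\,\Delta$. Fix a finite exponent set $\mathcal S\subset\mathbb Z_+^p$, and give each $\Omega\in\Delta$ an unknown $R_\Omega(\theta)=\sum_{\alpha\in\mathcal S}R_{\Omega,\alpha}\theta^\alpha$. Fix also an arborescence containing every exponent that can occur in $\mathcal F(x,R_\Omega(\theta);\theta)$. The approximate problem is
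$$
P(\Delta):\quad\text{minimize }x\quad\text{subject to (2) for }\mathcal F(x,R_\Omega(\theta);\theta)\text{ on }\Omega\quad(\forall\Omega\in\Delta),
$$
with a separate $W$ for each subregion. We always have $\inf P(\Delta)\ge\gamma$. We call $P(\Delta)$ *exact* if equality holds.

## 3. Matrix-valued parameters

Let $\mathcal W(\Omega)$ consist of all tuples $T=(T_1,\dots,T_p)$ of Hermitian matrices, of any common size, that can be written as finite sums
$$
T_j=\sum_\nu\theta_j^{(\nu)}E_\nu,\qquad \theta^{(\nu)}\in\Omega,\quad E_\nu\succeq O,\quad\sum_\nu E_\nu=I.\tag{3}
$$
This is the minimal matrix convex set over $\Omega$ [5]. The $T_j$ need not commute, but the arborescence specifies an order of multiplication. Namely, put $T^0=I$, and $T^{\alpha+e_j}=T_jT^\alpha$ for each arc. Define
$$
F[T]=\sum_{\alpha\in V}\operatorname{He}(F_\alpha\otimes T^\alpha).
$$
For use in Section 5, we allow nonsymmetric coefficients.

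**Theorem 1.** *Let $\Omega$ be a $p$-dimensional polytope, and let the $F_\alpha$ be real $m\times m$ matrices with $F_0$ symmetric. Then (2) has a solution $W$ if and only if $F[T]\succeq O$ for every $T\in\mathcal W(\Omega)$.*

For symmetric coefficients, tuples of size one give the original constraint $F(\theta)\succeq O$ on $\Omega$. Commuting tuples add nothing, because they can be diagonalized simultaneously. All conservatism of (2) therefore comes from noncommuting tuples.

*Proof.* Let $T$ be as in (3), and let $\Xi=[\Xi_\alpha]_{\alpha\in V}$ be a block row whose blocks have $m$ columns. The block column of $\sum_\nu E_\nu\Xi H(\theta^{(\nu)})$ belonging to the arc $(\alpha,\alpha+e_j)$ is $\Xi_{\alpha+e_j}-T_j\Xi_\alpha$. Hence
$$
\sum_\nu E_\nu\Xi H(\theta^{(\nu)})=O\iff \Xi_\alpha=T^\alpha\Xi_0\quad(\forall\alpha\in V).\tag{4}
$$
When (4) holds, the definition of $G$ gives
$$
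\operatorname{tr}(G\,\Xi^*\Xi)=2\psi^*F[T]\psi,\qquad\psi=\operatorname{vec}\Xi_0.\tag{5}
$$

Suppose that (2) holds. Being affine in $\theta$, it holds throughout $\Omega$. Given $T$ and $\psi$, define $\Xi$ by (4). Take the trace of (2) at $\theta^{(\nu)}$ against $\Xi^*E_\nu\Xi\succeq O$, and sum over $\nu$. The terms containing $W$ vanish, so $\psi^*F[T]\psi\ge0$.

For the converse, let the $\theta^{(\nu)}$ be the vertices of $\Omega$. Add $tI$ to the left side of (2) and minimize $t$. The dual problem maximizes $-\sum_\nu\operatorname{tr}GZ_\nu$ over real symmetric matrices satisfying
$$
Z_\nu\succeq O,\qquad\sum_\nu Z_\nu H(\theta^{(\nu)})=O\tag{6}
$$
and $\sum_\nu\operatorname{tr}Z_\nu=1$.

This dual problem is strictly feasible. Indeed, choose finitely many interior points of $\Omega$ such that no nonzero polynomial with exponents in $V$ vanishes at all of them. Write each as $\theta=\sum_\nu\lambda_\nu(\theta)\theta^{(\nu)}$ with positive weights summing to one. The matrices $Z_\nu=\sum_\theta\lambda_\nu(\theta)M(\theta)M(\theta)^{\mathrm T}$ are positive definite, satisfy (6), and can be normalized. By the conic duality theorem [2, Theorem 2.4.1], the minimum of $t$ is attained and equals the dual optimal value.

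It remains to show that this value is nonpositive. Given a nonzero solution of (6), factor $\sum_\nu Z_\nu=\Xi^{\mathrm T}\Xi$ with $\Xi$ of full row rank. Since $\ker\Xi\subseteq\ker Z_\nu$, we have $Z_\nu=\Xi^{\mathrm T}E_\nu\Xi$ with $E_\nu\succeq O$ and $\sum_\nu E_\nu=I$. Define $T$ by (3). Then (6) implies (4), and (5) gives $\sum_\nu\operatorname{tr}GZ_\nu\ge0$. □

## 4. A criterion for finite exactness

### 4.1. Criterion

We impose the usual second-order sufficient conditions on the peak gain, together with observability.

**Assumption 2.** Each worst-case parameter $\hat\theta$ has the following properties.

(a) The pair $(A(\hat\theta),C(\hat\theta))$ is observable.

(b) Exactly one $\hat\omega\ge0$ satisfies $\overline\sigma(\Psi(\hat\omega,\hat\theta))=\gamma$. This singular value is simple, and its second derivative in $\omega$ is negative.

(c) There are affine coordinates $s_1,\dots,s_p$ vanishing at $\hat\theta$, and an integer $0\le q\le p$, such that $\Theta$ coincides near $\hat\theta$ with $\{s_l\ge0\ (l>q)\}$. The function $g(\theta)=\max_\omega\overline\sigma(\Psi(\omega,\theta))$ satisfies
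$$
\partial_lg<0\quad(l>q),\qquad[\partial_{jk}g]_{j,k\le q}\prec O.
$$
□

Here and below, $\partial_j$ and $\partial_{jk}$ are derivatives in $s$ evaluated at $\hat\theta$, and a hat denotes a value at $\hat\theta$. The coordinates in (c) exist at every point of a box or a simplex. The integer $q$ is the dimension of the smallest face containing $\hat\theta$. Maximality gives $\partial_jg=0$ for $j\le q$.

By (b) and the implicit function theorem, the peak frequency $\omega(\theta)$ and the gain $g(\theta)$ are smooth near $\hat\theta$. Choose smooth unit vectors $y(\theta)$, $u(\theta)$ with $\Psi u=gy$ and $\Psi^*y=gu$ at $\omega=\omega(\theta)$. If $\hat\omega=0$, then $\omega(\theta)\equiv0$ by evenness, and we choose these vectors real. Let
$$
v(\theta)=(\xi(\theta),y(\theta),u(\theta))
$$
be the image of $(y,u)$ under $J(\omega(\theta),\theta)$. By (1),
$$
v(\theta)^*\mathcal F(x,R;\theta)v(\theta)=2(x-g(\theta))\qquad\text{for all }x,R.\tag{7}
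$$

For a symmetric polynomial matrix $R(\theta)$, put $F(\theta)=\mathcal F(\gamma,R(\theta);\theta)$. Define a Hermitian form in $(w,b)\in\mathbb C^m\times\mathbb C^q$ by
$$
\Lambda_R(w,b)=w^*\hat Fw+2\operatorname{Re}\sum_{k\le q}b_k\,w^*(\partial_kF)\hat v+\frac12\sum_{j,k\le q}\bar b_jb_k\,\hat v^*(\partial_{jk}F)\hat v.
$$
The *exactness margin* at $\hat\theta$ is
$$
\mu(\hat\theta)=\sup\{\mu\mid\text{some }R\text{ satisfies }\Lambda_R(w,b)\ge\mu\|b\|^2\text{ for all }w,b\}.
$$
By the first identity in (1), the second derivatives of $R$ do not enter $\Lambda_R$. Thus $\mu(\hat\theta)$ is the value of an SDP problem with one Hermitian LMI of size $m+q$, in the unknowns $\mu,\hat R,\partial_1R,\dots,\partial_qR$.

**Theorem 3.** *Under Assumption 2, the following hold.*

*(a) Suppose that $\mu(\hat\theta)>0$ at every worst-case parameter. Then there is $h>0$ such that $P(\Delta)$ attains the value $\gamma$ whenever $\overline{\operatorname{rad}}\,\Delta\le h$ and $\mathcal S$ contains all exponents of degree at most two. The number $h$ is independent of $\mathcal S$ and of the arborescence.*

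*(b) Suppose that $\mu(\hat\theta)<0$ at some worst-case parameter. Then $\inf P(\Delta)>\gamma$ for every division, every finite $\mathcal S$, and every arborescence.*

In case (b), even knowing $\hat\theta$ and making it a vertex of the division does not give exactness. This is compatible with [13], since the positive error may still tend to zero under refinement. The next theorem tells when each case can occur.

**Theorem 4.** *Under Assumption 2, let $\hat\theta$ be a worst-case parameter.*

*(a) If $q\le1$ or $\hat\omega=0$, then $\mu(\hat\theta)>0$.*

*(b) If $q\ge2$ and $\hat\omega>0$, there is a real polynomial matrix $U(\theta)$ with polynomial inverse such that the realization $(UAU^{-1},UB,CU^{-1})$ satisfies Assumption 2 and has $\mu(\hat\theta)<0$.*

*(c) Suppose that $\hat\theta$ is the only worst-case parameter and $\mu(\hat\theta)<0$. Fix a bound on the degrees of $A,B,C$. Then every system with sufficiently close coefficients satisfies Assumption 2 and has a negative margin.*

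The worst case reported in the example of [13] lies on an edge, which is the situation in (a).

### 4.2. Proof

For a real symmetric polynomial matrix $F$ with $\hat F\succeq O$, put
$$
Y_{jk}=\tfrac12\partial_{jk}F-(\partial_jF)\hat F^+(\partial_kF)\qquad(j,k\le q).
$$
This expression is familiar from second-order conditions in nonlinear SDP [20]. We have $Y_{jk}^{\mathrm T}=Y_{kj}$. Scalar parameters detect only $Y_{jk}+Y_{kj}$, whereas matrix-valued parameters also detect $Y_{jk}-Y_{kj}$.

Suppose now that $F=\mathcal F(\gamma,R(\cdot);\cdot)$ and $\hat F\succeq O$. Evaluating and differentiating (7) gives
$$
\hat F\hat v=0,\qquad\hat v^*(\partial_jF)\hat v=-2\partial_jg\ \ (j\le p),\qquad\Lambda_R(\partial_jv,e_j)=-\partial_{jj}g\ \ (j\le q).\tag{8}
$$
Moreover, $\Lambda_R\ge\mu\|b\|^2$ holds for some real $\mu$ exactly when $(\partial_kF)\hat v$ is in the range of $\hat F$ for all $k\le q$. In that case, completing the square gives
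$$
\min_w\Lambda_R(w,b)=b^*Q_Rb,\qquad Q_R=[\hat v^*Y_{jk}\hat v]_{j,k\le q}.\tag{9}
$$

We need four lemmas. The first supplies compactness.

**Lemma 5.** *Suppose that $\mathcal F\succeq O$ along a sequence in which $x$ is bounded and the values of $(A,B,C)$ converge to a triple with $(A,C)$ observable. Then $R$ is bounded along the sequence.*

*Proof.* Otherwise, division by $\|R\|$ and passage to a subsequence give $R\ne O$ with $\mathcal L(R)\succeq O$ for the limiting triple. This means $CR=O$ and $L:=-AR-RA^{\mathrm T}\succeq O$. If $CA^kR=O$, then $CA^kL(CA^k)^{\mathrm T}=O$. Hence $CA^kL=O$, and so $CA^{k+1}R=O$. Induction and observability give $R=O$, a contradiction. □

The second lemma constructs a quadratic Lyapunov matrix at a worst-case parameter. Put $N(\theta)=[\operatorname{Re}v(\theta)\ \ \operatorname{Im}v(\theta)]$ if $\hat\omega>0$, and $N(\theta)=v(\theta)$ if $\hat\omega=0$. Define $N_\xi(\theta)$ from $\xi(\theta)$ in the same way.

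**Lemma 6.** *Under Assumption 2, $\hat N_\xi$ has full column rank. There are a symmetric polynomial matrix $R$ of degree at most two and a matrix $\Upsilon\succ O$ with the following properties. For $F=\mathcal F(\gamma,R(\cdot);\cdot)$, we have $\hat F\succeq O$, the columns of $\hat N$ form a basis of $\ker\hat F$, and*
$$
\hat N^{\mathrm T}(\partial_jF)\hat N=-(\partial_jg)\Upsilon\quad(j\le p),\qquad
\hat N^{\mathrm T}Y_{jk}\hat N=-\tfrac12(\partial_{jk}g)\Upsilon+\Gamma_{jk}\quad(j,k\le q),\tag{10}
$$
*where $\Gamma_{jk}=-\Gamma_{jk}^{\mathrm T}=-\Gamma_{kj}$.*

*Proof.* We first choose the value of $R$ at $\hat\theta$. Let $\Pi$ be the orthogonal projector onto the complement of the range of $\hat N$. Let $\Phi(\omega)$ be the last matrix in (1) at $x=\gamma$ and $\theta=\hat\theta$.

Near $\hat\omega$, the smallest eigenvalue of $\Phi(\omega)$ is at least $c(\omega-\hat\omega)^2$ and the others are at least $c$, for some $c>0$. Decompose a vector as $z=az(\omega)+z'$, where $z(\omega)$ is a smooth unit eigenvector for the smallest eigenvalue and $z'\perp z(\omega)$. Since $\Pi\hat v=0$,
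$$
z^*\Phi(\omega)z\ge c\big(|a|^2(\omega-\hat\omega)^2+\|z'\|^2\big),\qquad
\|\Pi J(\omega,\hat\theta)z\|=O\big(|a||\omega-\hat\omega|+\|z'\|\big).
$$
The corresponding estimates near $-\hat\omega$ follow by conjugation. Away from $\pm\hat\omega$, including at infinity, $\Phi$ is uniformly positive definite and $J$ is bounded. Hence $\Phi\succeq\delta J^*\Pi J$ for all $\omega$ and some $\delta>0$.

The KYP lemma gives $R_0$ with $\hat F:=\mathcal F(\gamma,R_0;\hat\theta)\succeq\delta\Pi$. By (7), $\hat F\hat v=0$. Thus $\ker\hat F$ is the range of $\hat N$.

We have $\hat\xi\ne0$ because $\hat B^{\mathrm T}\hat\xi=\gamma\hat u$. This proves the rank claim for $\hat\omega=0$. Suppose that $\hat\omega>0$ and that $\operatorname{Re}\hat\xi$, $\operatorname{Im}\hat\xi$ are dependent. After multiplying $\hat v$ by a phase, $\hat\xi$ is real. Then $\operatorname{Im}\hat v\in\ker\hat F$ has zero first block. Since the lower right part of $\hat F$ is $\gamma I$, we get $\operatorname{Im}\hat v=0$. This makes $-\mathrm i\hat\omega\hat\xi=\hat A^{\mathrm T}\hat\xi+\hat C^{\mathrm T}\hat y$ real, which is impossible. The rank claim follows.

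We next extend $R_0$ to nearby parameters. Put $\eta(\theta)=(\mathrm i\omega(\theta)I-A)^{-1}Bu$, and define $N_\eta$ like $N_\xi$. The first block row of $\hat F\hat v=0$ says that $R_0\hat\xi=\hat\eta$. Stationarity of the singular value in $\omega$ says that
$$
0=\operatorname{Re}\Big(y^*\frac{\partial\Psi}{\partial\omega}u\Big)=\operatorname{Im}(\xi^*\eta).
$$
Hence $N_\xi^{\mathrm T}N_\eta$ is symmetric for all $\theta$ near $\hat\theta$. With $X=N_\eta-R_0N_\xi$, the matrix
$$
R^\circ=R_0+XN_\xi^++(XN_\xi^+)^{\mathrm T}-(N_\xi^+)^{\mathrm T}N_\xi^{\mathrm T}XN_\xi^+
$$
is smooth and symmetric, equals $R_0$ at $\hat\theta$, and satisfies $R^\circ\xi=\eta$.

Put $F^\circ(\theta)=\mathcal F(g(\theta),R^\circ(\theta);\theta)$. Then
$$
F^\circ v=\big((\mathrm i\omega I-A)\eta-Bu,\ \ gy-\Psi u,\ \ gu-\Psi^*y\big)=0.
$$
Differentiating $F^\circ N=O$ once and twice gives
$$
(\partial_jF^\circ)\hat N=-\hat F\,\partial_jN,\qquad
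\hat N^{\mathrm T}(\partial_{jk}F^\circ)\hat N=(\partial_jN)^{\mathrm T}\hat F\,\partial_kN+(\partial_kN)^{\mathrm T}\hat F\,\partial_jN.\tag{11}
$$

Finally, the strict KYP lemma gives $R_1$ with $\mathcal F(\gamma+1,R_1;\hat\theta)\succ O$. Put
$$
\Upsilon=\hat N^{\mathrm T}\mathcal F(\gamma+1,R_1;\hat\theta)\hat N.
$$
Let $R$ be the second-order Taylor polynomial of $R^\circ+(\gamma-g)(R_1-R_0)$ at $\hat\theta$. Up to terms of third order,
$$
F=F^\circ+(\gamma-g)\big[D+\mathcal L(R_1-R_0;\theta)\big].
$$
At $\hat\theta$ the bracket equals $\mathcal F(\gamma+1,R_1;\hat\theta)-\hat F$. Using (11) and $\partial_jg=0$ for $j\le q$, we obtain (10) with
$$
\Gamma_{jk}=\tfrac12\big[(\partial_kN)^{\mathrm T}\hat F\,\partial_jN-(\partial_jN)^{\mathrm T}\hat F\,\partial_kN\big].\qquad\square
$$

The last two lemmas concern matrix-valued parameters close to $\hat\theta$. For $T\in\mathcal W(\Theta)$ as in (3), put
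$$
S_j=\sum_\nu s_j(\theta^{(\nu)})E_\nu,\qquad\rho=\max_j\overline\sigma(S_j).
$$
Since $\Theta$ is convex, $S_l\succeq O$ for $l>q$. The constants below do not depend on the size of $T$ or on the arborescence.

**Lemma 7.** *For a fixed real symmetric polynomial matrix $F$ and $\rho\le1$,*
$$
\psi^*F[T]\psi=\psi^*\Big(\hat F\otimes I+\sum_j\partial_jF\otimes S_j+\frac12\sum_{j,k}\partial_{jk}F\otimes S_jS_k\Big)\psi+O\Big(\rho\sum_j\|(I\otimes S_j)\psi\|^2\Big).
$$

*Proof.* Each $T_j-\hat\theta_jI$ is a fixed real linear combination of the $S_k$. Expand $T^\alpha$ into words in the $S_k$. Letting the letters commute recovers the Taylor expansion of $\theta^\alpha$.

Since $F_\alpha$ is symmetric, only $\operatorname{He}T^\alpha$ enters $F[T]$. As $\operatorname{He}(S_jS_k)=\operatorname{He}(S_kS_j)$, the words of length at most two give the displayed terms. A longer word $S_j\cdots S_k$ contributes $O(\rho\|(I\otimes S_j)\psi\|\,\|(I\otimes S_k)\psi\|)$. Each monomial of $F$ has only finitely many orderings, so the constant is uniform over arborescences. □

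**Lemma 8.** *Let $F$ be a real symmetric polynomial matrix with $\hat F\succeq O$, and let the columns of $\hat N$ form a basis of $\ker\hat F$. Let $K_{jk}=K_{kj}^{\mathrm T}$ $(j,k\le q)$ be real matrices. Suppose that*
$$
\hat N^{\mathrm T}(\partial_jF)\hat N=O\ \ (j\le q),\qquad
\hat N^{\mathrm T}(\partial_lF)\hat N\succ O\ \ (l>q),\qquad
[\hat N^{\mathrm T}(Y_{jk}+K_{jk})\hat N]_{j,k\le q}\succ O.
$$
*Then, for every $T\in\mathcal W(\Theta)$ with sufficiently small $\rho$,*
$$
\psi^*\Big(F[T]+\sum_{j,k\le q}K_{jk}\otimes S_jS_k\Big)\psi\ge0\qquad\text{for all }\psi.\tag{12}
$$
*Equality implies $(I\otimes S_j)\psi=0$ for all $j\le p$.*

*Proof.* Write $\psi=(\hat N\otimes I)a+\psi'$ with $\psi'$ in the range of $\hat F\otimes I$. Put $a_j=(I\otimes S_j)a$ and
$$
\mathcal E=\|\psi'\|^2+\sum_{j\le q}\|a_j\|^2+\sum_{l>q}a^*(I\otimes S_l)a.
$$
For $l>q$, the inequality $S_l^2\preceq\rho S_l$ gives $\|a_l\|^2\le\rho\mathcal E$. For every $j$, we have $(I\otimes S_j)\psi=(\hat N\otimes I)a_j+O(\rho\sqrt{\mathcal E})$. By Lemma 7, the left side of (12) equals
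$$
\begin{aligned}
&\psi'^*(\hat F\otimes I)\psi'+2\operatorname{Re}\sum_{j\le q}\psi'^*\big((\partial_jF)\hat N\otimes I\big)a_j+\sum_{j,k\le q}a_j^*\big(\hat N^{\mathrm T}(\tfrac12\partial_{jk}F+K_{jk})\hat N\otimes I\big)a_k\\
&\qquad+\sum_{l>q}a^*\big(\hat N^{\mathrm T}(\partial_lF)\hat N\otimes S_l\big)a+O(\sqrt\rho\,\mathcal E).
\end{aligned}
$$

The first line is a form in $(\psi',a_1,\dots,a_q)$ whose matrix is a fixed matrix tensored with $I$. That matrix is positive definite, because $\hat F$ is positive definite on its range and the Schur complement is $[\hat N^{\mathrm T}(Y_{jk}+K_{jk})\hat N]$. The sum in the second line dominates a positive multiple of the last sum in $\mathcal E$.

The total is therefore at least $(c-O(\sqrt\rho))\mathcal E$ with $c>0$. For small $\rho$ this proves (12). Equality forces $\mathcal E=0$, and hence $\psi'=0$ and $a_j=0$ for all $j$. □

*Proof of Theorem 3 (a).* Fix a worst-case parameter $\hat\theta$, and choose $R$ with $\Lambda_R\ge\mu\|b\|^2$ for some $\mu>0$. The polynomial in Lemma 6 satisfies such an inequality with some real constant, by (10). Mixing a small positive proportion of it into $R$ keeps the constant positive and makes $\ker\hat F$ equal to the range of $\hat N$. We may truncate the resulting $R$ at degree two in $s$. By (8) and (9),
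$$
\hat N^{\mathrm T}(\partial_jF)\hat N=O\ \ (j\le q),\qquad\hat v^*(\partial_lF)\hat v>0\ \ (l>q),\qquad Q_R\succ O.\tag{13}
$$
If $\hat\omega=0$, these are the hypotheses of Lemma 8 with $K_{jk}=O$.

Let $\hat\omega>0$. Since $\hat N_\xi$ has rank two, the map
$$
X\mapsto\hat v^{\mathrm T}\mathcal L(X;\hat\theta)\hat v=2\mathrm i\hat\omega\,\hat\xi^{\mathrm T}X\hat\xi
$$
takes the real symmetric matrices onto $\mathbb C$. Also, $\hat v^{\mathrm T}Y_{jk}\hat v$ is symmetric in $j,k$. By adding to $R$ terms $s_lX_l$ with $l>q$ and $s_js_kX_{jk}$ with $j\le k\le q$, we can therefore arrange that
$$
\hat v^{\mathrm T}(\partial_lF)\hat v=0,\qquad\hat v^{\mathrm T}Y_{jk}\hat v=0.
$$
By (1), these additions preserve (13).

Now pass from the basis $\hat N$ to the basis $(\hat v,\overline{\hat v})$. Each $\hat N^{\mathrm T}(\partial_lF)\hat N$ becomes a positive multiple of $I_2$. After a permutation, $[\hat N^{\mathrm T}Y_{jk}\hat N]$ becomes $\operatorname{diag}\{Q_R,\overline{Q_R}\}$. Lemma 8 again applies with $K_{jk}=O$.

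Thus $\hat\theta$ has a relative neighborhood in $\Theta$ such that $F[T]\succeq O$ on $\mathcal W(\Omega)$ for every polytope $\Omega$ in that neighborhood. If $\theta$ is not a worst-case parameter, the strict KYP lemma gives a constant $R$ with $F(\theta)\succ O$. Since $F[T]-F(\theta)\otimes I$ tends uniformly to zero as $\Omega$ shrinks to $\theta$, this point has a neighborhood on which $F[T]\succ O$.

These neighborhoods cover the compact set $\Theta$. By the Lebesgue number lemma, there is $h>0$ such that every subregion of radius at most $h$ lies in one of them. Theorem 1 then solves its dilated LMI at $x=\gamma$. □

*Proof of Theorem 3 (b).* Suppose that $\inf P(\Delta)=\gamma$. We show that $\mu(\hat\theta)\ge0$ at any worst-case parameter. The subregions containing $\hat\theta$ cover a relative neighborhood of it. Hence one of them, say $\Omega$, meets the face $\{s_l=0\ (l>q)\}$ in a $q$-dimensional set.

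Take a sequence of feasible solutions with $x\to\gamma$. Observability holds near $\hat\theta$, so Lemma 5 bounds $R_\Omega(\theta)$ at each point of $\Omega$ near $\hat\theta$. Finitely many such points determine a polynomial with exponents in $\mathcal S$. The coefficients are therefore bounded, and a subsequence converges to a polynomial $R$. By Theorem 1 and passage to the limit, $F=\mathcal F(\gamma,R(\cdot);\cdot)$ satisfies $F[T]\succeq O$ on $\mathcal W(\Omega)$. In particular $\hat F\succeq O$, so (8) holds.

Fix $(w,b)$. Choose points $\theta^{(1)},\dots,\theta^{(q)}$ in the intersection of $\Omega$ with the face, with linearly independent $s$-coordinates. Choose complex $\beta_\nu$ with $\sum_\nu\beta_\nu s_j(\theta^{(\nu)})=b_j$ for $j\le q$. For small $\epsilon>0$, put
$$
E_\nu=\begin{bmatrix}\epsilon^6|\beta_\nu|^2&\epsilon^4\bar\beta_\nu\\ \epsilon^4\beta_\nu&\epsilon^2\end{bmatrix}\succeq O,
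$$
and assign the weight $I-\sum_{\nu=1}^qE_\nu\succeq O$ to $\hat\theta$. The resulting $T\in\mathcal W(\Omega)$ has $S_l=O$ for $l>q$, and
$$
S_j=\begin{bmatrix}O(\epsilon^6)&\epsilon^4\bar b_j\\ \epsilon^4b_j&O(\epsilon^2)\end{bmatrix}\qquad(j\le q).
$$

For $\psi=\hat v\otimes e_1+\epsilon^4w\otimes e_2$, we have $(I\otimes S_j)\psi=\epsilon^4b_j\hat v\otimes e_2+O(\epsilon^6)$. Since $\hat F\hat v=0$ and $\hat v^*(\partial_jF)\hat v=0$ for $j\le q$, Lemma 7 gives
$$
0\le\psi^*F[T]\psi=\epsilon^8\Lambda_R(w,b)+O(\epsilon^{10}).
$$
Thus $\Lambda_R\ge0$, and $\mu(\hat\theta)\ge0$. □

*Proof of Theorem 4.* (a) Take $R$ from Lemma 6. If $q\le1$, the $\Gamma_{jk}$ vanish by antisymmetry in $j,k$. If $\hat\omega=0$, they vanish because they are skew-symmetric of size one. Equations (9) and (10) then give $\mu(\hat\theta)>0$. For $q=0$ the margin is $+\infty$.

(b) We first derive a necessary condition for $\mu(\hat\theta)>-1$. In that case, some $R$ makes $\Lambda_R(w,b)+\|b\|^2$ nonnegative, so its square root is a seminorm. By (8), the seminorm of $(\partial_jv,e_j)$ is $\sqrt{1-\partial_{jj}g}$. The vectors $(0,e_1+\mathrm ie_2)$ and $(0,e_1-\mathrm ie_2)$ have equal seminorms, because $[\hat v^*(\partial_{jk}F)\hat v]$ is real symmetric. With $|w|_{\hat F}=(w^*\hat Fw)^{1/2}$, the triangle inequality gives
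$$
|\partial_1v+\mathrm i\partial_2v|_{\hat F}\le|\partial_1v-\mathrm i\partial_2v|_{\hat F}+2\sum_{j=1}^2\sqrt{1-\partial_{jj}g}.\tag{14}
$$

We now violate (14) by changing the realization. Define real matrices $X_1,X_2$ by
$$
X_1\hat\xi=\overline{\hat\xi},\qquad X_2\hat\xi=-\mathrm i\,\overline{\hat\xi},
$$
and let them vanish on a complement of the range of $\hat N_\xi$. Both have trace zero. Every real traceless matrix is a sum of real matrices with square zero, since the matrices $e_ae_b^{\mathrm T}$ and $(e_a-e_b)(e_a+e_b)^{\mathrm T}$ with $a\ne b$ span the traceless matrices. Write $X_j=\sum_\nu X_{j\nu}$ in this way. For $t>0$, define $U$ by
$$
(U^{-1})^{\mathrm T}=\prod_{j,\nu}(I+ts_jX_{j\nu}),
$$
with the factors in any fixed order. Each factor has the polynomial inverse $I-ts_jX_{j\nu}$, and $U(\hat\theta)=I$.

The new realization has the same $\Psi$, $g$, $y$, $u$, and the same matrices at $\hat\theta$. It satisfies Assumption 2, since similarity preserves observability. The vector $\xi$ is replaced by $(U^{-1})^{\mathrm T}\xi$. Thus $\partial_1v-\mathrm i\partial_2v$ is unchanged, while $\partial_1v+\mathrm i\partial_2v$ increases by $2tw_0$, where $w_0=(\overline{\hat\xi},0,0)$.

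By Lemma 5, the possible matrices $\hat F\succeq O$ form a bounded set, and this set does not depend on $t$. For $w_1=(0,0,\overline{\hat u})$, each of them satisfies $w_1^*\hat Fw_1=\gamma$ and $w_1^*\hat Fw_0=-\gamma$. The Cauchy–Schwarz inequality gives $|w_0|_{\hat F}\ge\sqrt\gamma$. For large $t$, inequality (14) therefore fails for every choice of $R$. The new margin is at most $-1$.

(c) By (a), $\hat\omega>0$. The maximizers $(\omega,\theta)$ with $\omega\ge0$ of a nearby system are close to $(\hat\omega,\hat\theta)$. The strict first-order inequalities keep them on the same face. Strict concavity in $(\omega,s_1,\dots,s_q)$ makes the maximizer unique. Thus Assumption 2 persists. By the implicit function theorem, the maximizer and the derivatives of $g$ and of a suitably chosen $v$ vary continuously with the system.

Suppose that systems with nonnegative margins converge to the given one. For the $\nu$th system, choose $R$ with $\Lambda_R\ge-\|b\|^2/\nu$. Lemma 5 bounds $\hat R$. Apply the Cauchy–Schwarz inequality for the seminorm in (b) to $(w,0)$ and $(\partial_jv,e_j)$. This gives
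$$
\big|w^*\big(\hat F\,\partial_jv+(\partial_jF)\hat v\big)\big|\le|w|_{\hat F}\sqrt{1-\partial_{jj}g}\qquad(j\le q).
$$
Hence $(\partial_jF)\hat v$ is bounded. Its first block is $(\mathrm i\hat\omega I-\hat A)(\partial_jR)\hat\xi$ plus bounded terms, so $(\partial_jR)\hat\xi$ is bounded.

The form $\Lambda_R$ depends on $\partial_jR$ only through $(\partial_jR)\hat\xi$. We may therefore replace $\partial_jR$ by $\partial_jR-\Pi'(\partial_jR)\Pi'$, where $\Pi'=I-\hat N_\xi\hat N_\xi^+$. These matrices are bounded, because the limiting $\hat N_\xi$ has full column rank. A convergent subsequence now gives $\Lambda_R\ge0$ for the original system, contradicting $\mu(\hat\theta)<0$. □

## 5. Recovery of exactness

Equation (10) locates the difficulty in the skew-symmetric terms $\Gamma_{jk}$. We now give the approximate problem the freedom to cancel them.

Assume that $V$ contains $e_j+e_k$ for all $j<k$, extending the arborescence if necessary. No extension is needed when $0\in\Theta$ and $\mathcal S$ contains these exponents. In the matrix $G$ of each subregion, make the replacement
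$$
F_{e_j+e_k}\ \longrightarrow\ F_{e_j+e_k}+K^{[jk]}_\Omega\qquad(j<k),\tag{15}
$$
where $K_\Omega^{[jk]}$ is a new real skew-symmetric variable. Call the resulting SDP problem $\widetilde P(\Delta)$. The product $M^{\mathrm T}GM$ is unchanged, so
$$
\gamma\le\inf\widetilde P(\Delta)\le\inf P(\Delta).
$$
Freedom in the choice of such a Gram matrix is standard in sum-of-squares and slack-variable methods [4, 15, 19]. The next theorem shows that the part (15) of this freedom suffices for finite exactness.

**Theorem 9.** *Under Assumption 2, there is $h>0$ such that the following hold whenever $\overline{\operatorname{rad}}\,\Delta\le h$ and $\mathcal S$ contains all exponents of degree at most two.*

*(a) The problem $\widetilde P(\Delta)$ and its dual both attain the value $\gamma$.*

*(b) In every dual optimal solution, each nonzero matrix has the form $M(\hat\theta)ZM(\hat\theta)^{\mathrm T}$, where $Z\succeq O$ and $\hat\theta$ is a worst-case parameter.*

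Part (b) means that a worst-case parameter can be read from whichever dual optimal solution is obtained, as in [13, Section 5]. Computing the norm at that parameter then verifies exactness.

*Proof.* (a) For a real skew-symmetric $K$,
$$
\operatorname{He}(K\otimes T_jT_k)=\tfrac12K\otimes(T_jT_k-T_kT_j).
$$
Each commutator $S_jS_k-S_kS_j$ is a fixed real linear combination of commutators of the $T$'s. Therefore (15) can add to $F[T]$ any expression $\sum_{j,k\le q}K_{jk}\otimes S_jS_k$ with $K_{jk}=-K_{jk}^{\mathrm T}=-K_{kj}$.

At a worst-case parameter, take $R$ from Lemma 6 and put $K_{jk}=-(\hat N^+)^{\mathrm T}\Gamma_{jk}\hat N^+$. By (10),
$$
[\hat N^{\mathrm T}(Y_{jk}+K_{jk})\hat N]_{j,k\le q}=-\tfrac12[\partial_{jk}g]_{j,k\le q}\otimes\Upsilon\succ O.
$$
The first-order hypotheses of Lemma 8 also follow from (10). The covering argument in the proof of Theorem 3 (a) now gives $h>0$ such that each subregion of radius at most $h$ is feasible at $x=\gamma$.

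A dual feasible solution of value $\gamma$ is a family of positive semidefinite matrices whose inner products with the LMIs sum to $x-\gamma$, identically in the primal variables. To construct one, choose a subregion containing a worst-case parameter. Write $\hat\theta=\sum_\nu\lambda_\nu\theta^{(\nu)}$ as a convex combination of its vertices. Take
$$
Z_\nu=\frac{\lambda_\nu}{4}M(\hat\theta)\operatorname{Re}(\hat v\hat v^*)M(\hat\theta)^{\mathrm T}
$$
there, and zero on the other subregions. By (7), the sum is $x-\gamma$.

(b) A dual optimal solution satisfies (6) on each subregion. On a subregion where it is nonzero, construct $\Xi$, $E_\nu$, $T$, and $\psi\ne0$ as in the proof of Theorem 1. Complementary slackness with the primal solution constructed in (a), together with (5), gives $\psi^*F[T]\psi=0$. Here $F$ includes the terms (15).

In the covering argument, $F[T]\succ O$ on the neighborhoods of parameters that are not worst-case. The solution on this subregion was therefore constructed from a worst-case parameter $\hat\theta$. The equality statement of Lemma 8 gives $S_j\Xi_0=O$, and hence $T_j\Xi_0=\hat\theta_j\Xi_0$, for all $j$. Consequently $\Xi=\Xi_0M(\hat\theta)^{\mathrm T}$ and
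$$
Z_\nu=M(\hat\theta)\,\Xi_0^{\mathrm T}E_\nu\Xi_0\,M(\hat\theta)^{\mathrm T}.\qquad\square
$$

The number $h$ need not be known. Consider the adaptive procedure proposed as a heuristic in [13, Algorithm 6]. After solving the approximate problem, it splits in two an active subregion of largest radius. A subregion is *active* if one of its LMIs is singular at the chosen optimal solution. If there is no optimal solution, the procedure splits a subregion of largest radius.

**Corollary 10.** *Under Assumption 2, apply this procedure to $\widetilde P(\Delta)$, with $\mathcal S$ containing all exponents of degree at most two. Suppose that radii tend to zero along every infinite nested chain of splittings, as with longest-edge bisection of boxes. Then the optimal value equals $\gamma$ after finitely many steps.*

*Proof.* A subregion of radius at most $h$ is feasible at $x=\gamma$, and hence at every larger $x$. Suppose that the current value exceeds $\gamma$. Then some subregion has radius greater than $h$. If the optimum is attained, some such subregion is active, since otherwise $x$ could be decreased.

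Thus each step with value above $\gamma$ splits a subregion of radius greater than $h$. If this continued forever, König's lemma would give an infinite nested chain of such subregions, contrary to the hypothesis. □

## 6. Examples

The first example shows a transition between the two cases of Theorem 3 within an affine family.

**Example 11.** Let $\Theta=[-0.1,0.1]^2$ and $1/4\le\kappa\le1$. Consider
$$
A=\begin{bmatrix}-(1+\kappa)\theta_1&1\\-1&-1+(1+\kappa)\theta_1\end{bmatrix},\qquad
B=\begin{bmatrix}\theta_1\\1+\theta_2\end{bmatrix},\qquad
C=\begin{bmatrix}-\kappa\theta_1&1-\theta_2\end{bmatrix}.
$$
Then $\Psi=(c_0+\mathrm i\omega c_1)/(a_0-\omega^2+\mathrm i\omega)$, where
$$
\begin{aligned}
a_0&=1+(1+\kappa)\theta_1-(1+\kappa)^2\theta_1^2,\qquad c_1=1-\kappa\theta_1^2-\theta_2^2,\\
c_0&=\theta_1\big[(1-\kappa)\theta_2-\kappa\theta_1+(1+\kappa)(\kappa\theta_1^2-\theta_2^2)\big].
\end{aligned}
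$$
On $\Theta$ we have $a_0\ge0.76$ and $|c_0|\le0.12|\theta_1|$. Hence $A$ is Hurwitz, and the squared modulus of the denominator is at least $\max\{\omega^2,1/2\}$. Evaluating at $\omega=\sqrt{a_0}$ for the lower bound, we obtain
$$
c_1^2\le g^2\le c_1^2+2c_0^2\le1-(\kappa-0.03)\theta_1^2-\theta_2^2.
$$
Thus $\gamma=1$, the only worst-case parameter is $\hat\theta=0$, and $g=1-\kappa\theta_1^2-\theta_2^2+O(\|\theta\|^4)$. At $\hat\theta$ the system is observable, and $|\Psi|^{-2}=1+(\omega-1/\omega)^2$. Assumption 2 holds with $s=\theta$, $q=2$, and $\hat\omega=1$.

Here $\hat\xi=\hat\eta=(-\mathrm i,1)$ and $\hat v=(-\mathrm i,1,1,1)$. Let $R$ satisfy $\Lambda_R\ge\mu\|b\|^2$ for some real $\mu$. The equation $\hat F\hat v=0$ forces $\hat R=I$, so
$$
\hat F=f_1f_1^{\mathrm T}+f_2f_2^{\mathrm T},\qquad f_1=(0,-1,1,0),\quad f_2=(0,-1,0,1).
$$
The vectors $(\partial_jF)\hat v$ lie in the range of $\hat F$ exactly when
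$$
\partial_1R=\begin{bmatrix}t_1+1-\kappa&1+\kappa\\1+\kappa&t_1\end{bmatrix},\qquad\partial_2R=t_2I
$$
for real $t_1,t_2$. Substitution gives
$$
(\partial_1F)\hat v=(\mathrm i-t_1)f_1+\mathrm if_2,\qquad(\partial_2F)\hat v=(1-t_2)f_1-f_2,
$$
$$
\tfrac12[\hat v^*(\partial_{jk}F)\hat v]=\begin{bmatrix}2+2\kappa&t_1\\t_1&2t_2\end{bmatrix}.
$$
Since $[f_j^{\mathrm T}\hat F^+f_k]=I_2$, formula (9) yields
$$
Q_R=\begin{bmatrix}2\kappa-t_1^2&t_1(2-t_2)-\mathrm it_2\\t_1(2-t_2)+\mathrm it_2&2-(t_2-2)^2\end{bmatrix}.
$$
For $b=(1,-\mathrm i)$,
$$
b^*Q_Rb=2\kappa-1-t_1^2-(t_2-1)^2.
$$
Hence $\mu(0)\le\kappa-1/2$. On the other hand, $(t_1,t_2)=(0,1)$ makes $Q_R\succ O$ when $\kappa>1/2$.

For $1/4\le\kappa<1/2$, therefore, no division, degree, or arborescence makes $P(\Delta)$ exact. This remains true after small perturbations of the system. For $1/2<\kappa\le1$, every sufficiently fine division is exact with quadratic $R$. With quadratic $R$, the modified problem $\widetilde P(\Delta)$ is exact on sufficiently fine divisions for every $\kappa\in[1/4,1]$. □

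The second example shows that degree two is needed in Theorems 3 (a) and 9.

**Example 12.** Let $\Theta=[-1/2,1/2]$ and
$$
A=\begin{bmatrix}0&1+\theta^2\\-1&-1\end{bmatrix},\qquad B=\begin{bmatrix}0\\1-\theta^2\end{bmatrix},\qquad C=\begin{bmatrix}0&1\end{bmatrix}.
$$
Then $g=1-\theta^2$. Assumption 2 holds with $\hat\theta=0$ and $q=1$, so the margin is positive. The vector $\hat v$ is that of Example 11.

Suppose that either approximate problem is exact with piecewise affine $R$. The compactness argument in the proof of Theorem 3 (b) gives an affine $R$ with $F=\mathcal F(1,R(\theta);\theta)\succeq O$ on an interval of positive length containing $0$. As before, $R(0)=I$.

The matrix $\hat N^{\mathrm T}(\partial_1F)\hat N$ is semidefinite and has trace zero by (8), so it vanishes. By (1), $\hat\xi^{\mathrm T}(\partial_1R)\hat\xi=0$. Hence $R=(1+t\theta)I$ for some real $t$. The $(1,1)$ entry of $F$ is then zero, while its $(1,2)$ entry is $-(1+t\theta)\theta^2$. This contradicts $F\succeq O$. □

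## 7. Conclusion

The dilated LMI tests a polynomial inequality at noncommuting parameters. For the worst-case $L^2$-induced norm under Assumption 2, this produces a second-order obstruction that can survive every subdivision and every increase of degree. The exactness margin detects the obstruction, and the skew-symmetric variables (15) remove it. We have not decided the case of zero margin for the unmodified approach, and we have not estimated the resolution $h$. Degenerate peaks and time-varying parameters are also outside the results proved here.

## References

[1] S. Balemi, S. Boyd, and V. Balakrishnan, "Computation of the maximum $H_\infty$-norm of parameter-dependent linear systems by a branch and bound algorithm," in *Proceedings of the MTNS*, 1991, pp. 305–310.

[2] A. Ben-Tal and A. Nemirovski, *Lectures on Modern Convex Optimization*. Philadelphia, USA: SIAM, 2001.

[3] P.-A. Bliman, "An existence result for polynomial solutions of parameter-dependent LMIs," *Systems & Control Letters*, vol. 51, pp. 165–169, 2004.

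[4] G. Chesi, A. Garulli, A. Tesi, and A. Vicino, "Polynomially parameter-dependent Lyapunov functions for robust stability of polytopic systems: an LMI approach," *IEEE Transactions on Automatic Control*, vol. 50, pp. 365–370, 2005.

[5] K. R. Davidson, A. Dor-On, O. M. Shalit, and B. Solel, "Dilations, inclusions of matrix convex sets, and completely positive maps," *International Mathematics Research Notices*, no. 13, pp. 4069–4130, 2017.

[6] J. W. Helton, I. Klep, and S. McCullough, "The convex Positivstellensatz in a free algebra," *Advances in Mathematics*, vol. 231, pp. 516–534, 2012.

[7] J. W. Helton, I. Klep, and S. McCullough, "The tracial Hahn–Banach theorem, polar duals, matrix convex sets, and projections of free spectrahedra," arXiv:1407.8198.

[8] L. Huang and J. Nie, "Finite convergence of the Moment-SOS hierarchy for polynomial matrix optimization," arXiv:2403.17241.

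[9] T. Jennawasin and Y. Oishi, "A region-dividing technique for constructing the sum-of-squares approximations to robust semidefinite programs," *IEEE Transactions on Automatic Control*, vol. 54, pp. 1029–1035, 2009.

[10] G. Meinsma, T. Iwasaki, and M. Fu, "When is $(D,G)$-scaling both necessary and sufficient," *IEEE Transactions on Automatic Control*, vol. 45, pp. 1755–1759, 2000.

[11] J. Nie, "Optimality conditions and finite convergence of Lasserre's hierarchy," *Mathematical Programming*, vol. 146, pp. 97–121, 2014.

[12] Y. Oishi, "A matrix-dilation approach to robust semidefinite programming and its error bound," in *Proceedings of the 2006 American Control Conference*, pp. 123–129.

[13] Y. Oishi, "Asymptotic exactness of parameter-dependent Lyapunov functions: an error bound and exactness verification," Technical Report NANZAN-TR-2007-02, Nanzan Academic Society, 2007.

[14] Y. Oishi and Y. Isaka, "Exploiting sparsity in the matrix-dilation approach to robust semidefinite programming," in *Proceedings of the 2007 American Control Conference*, pp. 6169–6176.

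[15] D. Peaucelle and M. Sato, "LMI tests for positive definite polynomials: slack variable approach," *IEEE Transactions on Automatic Control*, vol. 54, pp. 886–891, 2009.

[16] A. Rantzer, "On the Kalman–Yakubovich–Popov lemma," *Systems & Control Letters*, vol. 28, pp. 7–10, 1996.

[17] L. Ravanbod, D. Noll, and P. Apkarian, "Branch and bound algorithm with applications to robust stability," *Journal of Global Optimization*, vol. 67, 2017.

[18] C. W. Scherer, "Relaxations for robust linear matrix inequality problems with verifications for exactness," *SIAM Journal on Matrix Analysis and Applications*, vol. 27, pp. 365–395, 2005.

[19] C. W. Scherer and C. W. J. Hol, "Matrix sum-of-squares relaxations for robust semi-definite programs," *Mathematical Programming*, vol. 107, pp. 189–211, 2006.

[20] A. Shapiro, "First and second order analysis of nonlinear semidefinite programs," *Mathematical Programming*, vol. 77, pp. 301–320, 1997.

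[21] Y. Xu and F. Jabbari, "GriD-LMIA: a gridding-based assembler for solving differentiable parameter-dependent linear matrix inequalities," arXiv:2608.03175.
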